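\documentclass{amsart}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{fullpage}

\newcommand\Mg{\underline{\mathcal M}^{gen}}
\newcommand\Pc{\underline{\mathcal P}}
\newcommand\Sets{\underline{Sets}}
\newcommand\Vect{\underline{Vect}}
\newcommand\Rg{{\mathcal R}^{gen}}
\newcommand\FF{\mathbb F}
\newcommand\QQ{\mathbb Q}
\newcommand\pt{\mathrm{pt}}
\newcommand\id{\mathrm{id}}
\newcommand\sep{\mathrm{sep}}
\newcommand\cA{\mathcal A}
\newcommand\cB{\mathcal B}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]

\title{Small Clustering Functors and a Theorem of Carlsson and M\'emoli}
\author{Claude}
\date{Autonomous unpublished manuscript}

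\keywords{Clustering, single linkage, functoriality, growth of functors, persistent homology, girth.}
\subjclass[2020]{Primary 62H30; Secondary 18A25, 55N31, 05C35}

\begin{document}

\begin{abstract}
Carlsson and M\'emoli characterized single linkage as the only functor
from finite metric spaces to persistent sets which satisfies three
conditions. The first of these says that the output is carried by the
input set. We show that it can be replaced by a bound on the {\em size}
of the output. A functor which has the correct values on two point
spaces, and whose output on $n$ points has size $o(n^2)$, is single
linkage. If the size is $n^{1+o(1)}$, none of the three conditions is
needed: every such functor to sets, persistent sets or vector spaces
factors through single linkage, and we give the complete list of them.
Both size bounds are sharp.
\end{abstract}

\maketitle

\section{Introduction}

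A clustering method replaces a data set by a summary which is small
enough to be inspected. One would like the summaries of related data
sets to be comparable, and it is a basic question how much freedom is
left once this is required. Kleinberg \cite{kleinberg} gave three natural
requirements which no method meets. Carlsson and M\'emoli \cite{CM08}
allowed the output to be a persistent set, that is, a finite set with a
nested family of partitions, and asked that the method be a functor for
all distance non-increasing maps. Their main result
\cite[Theorem 4.1]{CM08} is that single linkage is the only such functor
with the following properties.

\begin{description}
\item[(I)] The set underlying the output is the input set, and each map of
inputs induces that same map on outputs.
\item[(II)] Two points at distance $\delta$ yield two elements which merge
at scale $\delta$.
\item[(III)] Nothing merges at scales below the least distance in the input.
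\end{description}

The theorem was recast in terms of ultrametrics in \cite{CM10}. Functors
which output a single partition were classified in \cite{CM13}. Carlsson,
M\'emoli, Ribeiro and Segarra \cite{CMRS} proved that (III) follows from
the other conditions and treated asymmetric data, and Culbertson, Guralnik
and Stiller \cite{CGS} replaced partitions by covers. Other systems of
axioms are studied in \cite{JS,ZB,KDGT}. In all of these works the output
is a structure on the input set, so that (I) is part of the framework.

Condition (I) carries most of the weight in the uniqueness theorem. Once
it is assumed, a few lines finish the proof (Lemma \ref{lem:two} below). It
also excludes from the start any summary whose elements are not the data
points, such as a set of prototypes, the nodes of an auxiliary graph, or
a vector space of features. In this paper we drop (I) and assume only that
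the summary is small. There are two thresholds.

\medskip
\noindent{\bf Subquadratic size:} If a functor satisfies (II) and its
output on $n$ points has $o(n^2)$ elements, then it is isomorphic to
single linkage (Theorem \ref{thm:uniq}). Under (I) the output has exactly
$n$ elements, so this contains the theorem of \cite{CM08}, and also its
form without (III). The bound $o(n^2)$ cannot be relaxed to $n+cn^2$ for
any $c>0$, even if (III) is restored (Theorem \ref{thm:sharp2}).

\medskip
\noindent{\bf Near-linear size:} If the output has size $n^{1+o(1)}$, we
can discard (II) as well, and we can allow the output to be a set, a
persistent set or a vector space. Every such functor depends on the data
only through the single linkage dendrogram, and we determine all of them
(Theorems \ref{thm:sets} and \ref{thm:vect}). The bound $n^{1+o(1)}$ cannot
be relaxed to $O(n^{1+\epsilon})$ for any $\epsilon>0$, in any of the three
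cases (Theorem \ref{thm:sharp1}).

\medskip
We point out three features of these results.

(a) The main step is a statement about metric spaces alone. For every
finite metric space $K$ one can place $n^{1+\eta}$ copies of $K$ in a space
with $n$ points, where $\eta>0$ depends only on $|K|$, in such a way that
the space retracts onto each copy while collapsing every other copy to at
most two points (Proposition \ref{prop:pack}).

(b) The growth of functors on finite {\em sets} has been studied by
Dougherty \cite{dougherty} and by Wiltshire-Gordon \cite{WG}. For functors
to rational vector spaces, a dimension sequence which is bounded by a
polynomial is a polynomial \cite{WG}, so nothing lies between linear and
quadratic growth. Metric spaces behave differently. Each functor which is
not of linear growth grows at least like some power $n^{1+\epsilon}$, but
these exponents accumulate at $1$.

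(c) McCabe \cite{mccabe} has shown that constant factor approximations
of the Vietoris--Rips filtration need superlinear size on general metric
spaces. Our lower bound is of a similar nature, with different hypotheses.
It requires functoriality, but applies to any functor which detects
anything at all beyond single linkage.

Section \ref{sec:pers} fixes our notation for persistent sets, and Section
\ref{sec:cats} introduces the size of a functor. The uniqueness and
classification theorems are proved in Section \ref{sec:results}. Section
\ref{sec:sharp} contains the examples which show that they are sharp, and
Section \ref{sec:disc} some closing comments.

\section{Persistence}\label{sec:pers}

All metric spaces in this paper are finite and non-empty. We write
$\sep(X)$ for the least distance between distinct points of $X$.

\begin{Definition}
A {\em merge function} on a finite set $S$ is a symmetric function
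$\mu:S\times S\to[0,\infty]$ which vanishes on the diagonal and satisfies
$\mu(s,s'')\leq\max\{\mu(s,s'),\mu(s',s'')\}$. The pair $(S,\mu)$ is a
{\em persistent set}. A map between persistent sets is {\em persistence
preserving} if it does not increase the merge function.
\end{Definition}

This is equivalent to the definition in \cite{CM08}, which uses a nested,
right continuous family of partitions $\theta(r)$, $r\geq 0$. The blocks of
$\theta(r)$ are the classes of the relation $\mu\leq r$, and $\mu(s,s')$ is
the first scale at which $s$ and $s'$ share a block, or $\infty$ if there is
none.

\begin{Example}[Single linkage]
In a metric space $X$, write $x\sim_r y$ if $x$ and $y$ are joined by a chain
of points with steps of length at most $r$, and let $u_X(x,y)$ be the least
such $r$. Then $\Rg(X):=(X,u_X)$ is a persistent set. The function $u_X$ is
also an ultrametric on $X$, and we write $UX$ for the resulting metric space.
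\end{Example}

It will help to perform the merges one at a time. Let $|X|=n$ and let $P_n$
be the partition into singletons. For $t=n,\ldots,2$, let $\delta_t(X)$ be the
least distance between points in different blocks of $P_t$, and obtain
$P_{t-1}$ by uniting two blocks which realize it. Thus $P_1=\{X\}$,
$\delta_n\leq\cdots\leq\delta_2$, and
\begin{enumerate}
\item[(M1)] points in different blocks of $P_t$ are at distance at least $\delta_t$;
\item[(M2)] points in the same block of $P_{t-1}$ are equivalent under $\sim_{\delta_t}$.
\end{enumerate}
In particular $\sim_r$ has $n-\#\{t\,|\,\delta_t\leq r\}$ classes.

\section{Categories, functors and size}\label{sec:cats}

\subsection{Definitions and Examples}
As in \cite{CM08}, $\Mg$ is the category of finite metric spaces and
distance non-increasing maps, and $\Pc$ is the category of persistent sets
and persistence preserving maps. We write $\Vect$ for the category of vector
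spaces over an arbitrary fixed field $\FF$. Unless we say otherwise, functors
are covariant and defined on $\Mg$, and we abbreviate $F(f)$ to $f_*$.
Morphisms carry chains to chains, so $\Rg:\Mg\to\Pc$ and $U:\Mg\to\Mg$ are
functors. The identity map $X\to UX$ is a natural morphism.

\begin{Definition}
The {\em size} of a set or persistent set is its number of elements, and the
size of a vector space is its dimension. For a functor $F$ to $\Sets$, $\Pc$
or $\Vect$, put
$$\gamma_F(n):=\sup\{\mbox{size of }F(X)\,:\,|X|\leq n\}.$$
We call $F$ {\em subquadratic} if $\liminf_{n\to\infty}\gamma_F(n)/n^2=0$. We
call $F$ {\em near-linear} if for every $\epsilon>0$ there are infinitely many
$n$ with $\gamma_F(n)\leq n^{1+\epsilon}$.
\end{Definition}

Near-linear functors are subquadratic. In both cases $\gamma_F(n)$ is finite
for all $n$, since $\gamma_F$ is non-decreasing. Both properties pass to
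subfunctors and quotients, and from a set valued functor $F$ to the functor
$\QQ[F]$ whose value at $X$ is the rational vector space with basis $F(X)$.

\begin{Example}\label{ex:cut}
Call $D\subseteq[0,\infty)$ a {\em threshold} if it is an interval containing
$0$; we allow $D=\{0\}$. The condition $u_X(x,y)\in D$ is an equivalence
relation on $X$, and the quotient set $X/D$ is a functor of $X$, of size at
most $|X|$. It is the set of single linkage clusters at a fixed scale.
\end{Example}

\begin{Example}
Let $\Psi(X)$ consist of the two element subsets of $X$ and one more element
$*$. Give $\{x,y\}$ the height $d_X(x,y)$ and $*$ the height $0$, and let
distinct elements merge at the larger of their heights. A morphism fixes $*$
and sends a pair to its image, or to $*$ if the pair is collapsed. This is a
functor to $\Pc$ with properties (II) and (III), and it records all the
distances which occur in $X$. So (I) cannot simply be deleted from the theorem
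of \cite{CM08}. Here $\gamma_\Psi(n)=1+\binom n2$.
\end{Example}

We will construct metric spaces by prescribing the maps into and out of them.

\begin{Lemma}\label{lem:metric}
Let $K$ be a metric space with $|K|\geq2$ and let $X$ be a finite set. Let
$i_\alpha:K\to X$ and $r_\beta:X\to K$ be non-empty families of maps such that
every $r_\beta\circ i_\alpha$ is distance non-increasing. Then there is a metric
on $X$, with all non-zero distances at least $\sep(K)$, for which all the
$i_\alpha$ and $r_\beta$ are morphisms.
\end{Lemma}
\begin{proof}
For $x\neq y$ put
$d_X(x,y)=\max\{\sep(K),\max_\beta d_K(r_\beta(x),r_\beta(y))\}$. This is the
maximum of a metric and some pseudometrics, so it is a metric, and the $r_\beta$
are morphisms. If $a\neq b$ in $K$, every term in the maximum for
$x=i_\alpha(a)$, $y=i_\alpha(b)$ is at most $d_K(a,b)$.
\end{proof}

\subsection{Two point spaces}
Let $\pt$ be the one point space. We identify $x\in X$ with the morphism
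$\pt\to X$ that it defines, so that we have $x_*:F(\pt)\to F(X)$. For $\delta>0$
let $Z(\delta)=\{p,q\}$ with $d(p,q)=\delta$, and let $\tau$ be the map which
exchanges $p$ and $q$. We use two kinds of morphisms.
\begin{itemize}
\item If $d_X(x,y)\leq\delta$, then $\langle x,y\rangle:Z(\delta)\to X$ sends
$p$ to $x$ and $q$ to $y$.
\item If all distances between $S\subseteq X$ and $X\setminus S$ are at least
$\delta$, then $\chi_S:X\to Z(\delta)$ sends $S$ to $q$ and $X\setminus S$ to $p$.
\end{itemize}

The next lemma is the argument behind the known uniqueness theorems
\cite{CM08,CM13,CMRS}, and is not new.

\begin{Lemma}\label{lem:two}
Suppose that each metric space $X$ is given a merge function $\mu_X$ on its own
points, and that morphisms do not increase these functions. Put $\varphi(0)=0$
and $\varphi(\delta)=\mu_{Z(\delta)}(p,q)$. Then $\varphi$ is non-decreasing and
$\mu_X=\varphi\circ u_X$ for all $X$.
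\end{Lemma}
\begin{proof}
For $\delta\leq\delta'$ the identity map $Z(\delta')\to Z(\delta)$ is a morphism,
so $\varphi$ is non-decreasing. Let $x\neq y$ and $\delta=u_X(x,y)$. Applying
$\langle x_i,x_{i+1}\rangle$ along a chain from $x$ to $y$ with steps at most
$\delta$ gives $\mu_X(x,y)\leq\varphi(\delta)$. Applying $\chi_S$ with
$S=\{z\,|\,u_X(z,y)<\delta\}$ gives the opposite inequality.
\end{proof}

For a functor $F$ to $\Vect$ we define
$$W_\delta:=\ker\big(F(Z(\delta))\to F(\pt)\big).$$
A constant morphism with domain $Z(\delta)$ factors through $\pt$, and so it
annihilates $W_\delta$.

\begin{Lemma}\label{lem:anti}
Let $F$ be a subquadratic functor and $\delta>0$.
\begin{enumerate}
\item If $F$ has values in $\Vect$, then $\tau_*w=-w$ for all $w\in W_\delta$.
\item If $F$ has values in $\Sets$, then every element of $F(Z(\delta))$ has the
form $p_*a$ or $q_*a$ with $a\in F(\pt)$.
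\end{enumerate}
\end{Lemma}
\begin{proof}
(1) Let $X=\{1,\ldots,n\}$, with all non-zero distances equal to $\delta$. For
$i<j$ define
$$e_{ij}=\langle i,j\rangle_*w\in F(X),\qquad
T_{ij}=(\chi_{\{i\}})_*+(\chi_{\{j\}})_*-(\chi_{\{i,j\}})_*:F(X)\to F(Z(\delta)).$$
Then $T_{ij}e_{ij}=\tau_*w+w$. If $\{i',j'\}\neq\{i,j\}$, then one of
$\chi_{\{i\}},\chi_{\{j\}}$ is constant on $\{i',j'\}$ and the other agrees there
with $\chi_{\{i,j\}}$, so $T_{ij}e_{i'j'}=0$. Hence, if $\tau_*w+w\neq0$, the
$e_{ij}$ are linearly independent. This would give $\gamma_F(n)\geq\binom n2$ for
all $n$.

(2) Let $z\in F(Z(\delta))$ have image $a\in F(\pt)$. Apply (1) to $\QQ[F]$ and
$w=z-p_*a$. We get $z+\tau_*z=p_*a+q_*a$, where all four terms are basis vectors.
So $z$ is $p_*a$ or $q_*a$.
\end{proof}

\section{Results}\label{sec:results}

We begin with the weaker size condition, for which we retain (II). We then pass
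to near-linear functors, on which nothing else is imposed.

\subsection{Subquadratic functors: a uniqueness theorem}

\begin{Theorem}\label{thm:uniq}
Let $\Psi:\Mg\to\Pc$ be a subquadratic functor. Assume that for every $\delta>0$
the persistent set $\Psi(Z(\delta))$ has exactly two elements, and that they merge
at scale $\delta$. Then there is a unique natural isomorphism $\iota:\Rg\to\Psi$.
If $\Psi$ satisfies {\rm (I)}, then $\iota$ is the identity.
\end{Theorem}

\begin{proof}
Let $F(X)$ be the set underlying $\Psi(X)$. The morphisms $p:\pt\to Z(\delta)$ and
$Z(\delta)\to\pt$ make $\Psi(\pt)$ a retract of $\Psi(Z(\delta))$, so $F(\pt)$ has
one or two elements. If it had two, $\Psi(\pt)$ would be isomorphic to
$\Psi(Z(\delta))$ for every $\delta$, which is impossible since the merging scales
differ. So $F(\pt)=\{*\}$, and the only natural map $X\to F(X)$ is
$\iota_X(x)=x_*(*)$. Under (I) this is the identity. We prove that $\iota_X$ is
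{\bf (a)} injective, {\bf (b)} surjective, and {\bf (c)} an isomorphism of
persistent sets.

\smallskip
(a) By Lemma \ref{lem:anti}(2), $\iota_{Z(\delta)}$ is surjective, and hence
bijective. We use it to identify $F(Z(\delta))$ with $\{p,q\}$. If $x\neq y$ in $X$,
then $\chi_{\{y\}}:X\to Z(\sep(X))$ induces a map which sends $\iota_X(x)$ to $p$
and $\iota_X(y)$ to $q$.

\smallskip
(b) Suppose that $z\in F(K)$ is not in the image of $\iota_K$. Then $|K|\geq2$; put
$\delta=\sep(K)$. Every $S\subseteq K$ gives a morphism $\chi_S:K\to Z(\delta)$.
Since constant maps factor through $\pt$, we have $(\chi_\emptyset)_*z=p$ and
$(\chi_K)_*z=q$. Adding points one at a time, we find $S\subseteq K$ and
$a\in K\setminus S$ with
$$(\chi_S)_*z=p,\qquad(\chi_{S\cup\{a\}})_*z=q.$$
Let $X=K\times\{1,\ldots,m\}$. For $1\leq s,t\leq m$ define $i_{s,t}:K\to X$ and
$r_s:X\to K$ by
$$i_{s,t}(x)=\begin{cases}(x,s)&x\neq a,\\(a,t)&x=a,\end{cases}\qquad\qquad
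r_s(x,s')=\begin{cases}x&s'=s,\\a&s'\neq s.\end{cases}$$
The composite $r_{s'}\circ i_{s,t}$ is the identity if $s'=s$, and is constant with
value $a$ otherwise. Give $X$ the metric of Lemma \ref{lem:metric}, and put
$z_{s,t}=(i_{s,t})_*z\in F(X)$.

The element $(r_{s'})_*z_{s,t}$ equals $z$ if $s'=s$, and equals $\iota_K(a)\neq z$
otherwise. So $z_{s,t}$ determines $s$. Next let
$S_{t'}=(S\times\{1,\ldots,m\})\cup\{(a,t')\}$. The map $\chi_{S_{t'}}:X\to Z(\delta)$
is a morphism, and $\chi_{S_{t'}}\circ i_{s,t}$ equals $\chi_{S\cup\{a\}}$ if $t'=t$
and $\chi_S$ otherwise. So $z_{s,t}$ also determines $t$. Thus $|F(X)|\geq m^2$. It
follows that $\gamma_\Psi(n)\geq\lfloor n/|K|\rfloor^2$ for all $n$, a contradiction.

\smallskip
(c) Transport the merge function of $\Psi(X)$ to $X$ by $\iota_X$, and apply Lemma
\ref{lem:two}. By hypothesis $\varphi(\delta)=\delta$, so the merge function is $u_X$.
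\end{proof}

\subsection{Near-linear functors: a gap theorem}

In the proof above, an unwanted element $z$ could be detected by maps to two point
spaces, and this produced the second index $t$. In general a functor may have
elements which no such map detects. To rule them out we need many independent
copies of an arbitrary space $K$.

\begin{Proposition}\label{prop:pack}
Let $k\geq2$ and $\eta_k=(2k^2+1)^{-(k-1)}$. There is a constant $C_k$ with the
following property. For every metric space $K$ with $k$ points and every set $\Omega$
with $N\geq1$ elements, there are a metric space $X$ with $|X|\leq C_kN^{1-\eta_k}$
and morphisms $i_\omega:K\to X$, $r_\omega:X\to K$ $(\omega\in\Omega)$ such that
\begin{enumerate}
\item $r_\omega\circ i_\omega=\id_K$ for all $\omega$;
\item $r_\nu\circ i_\omega$ takes at most two values whenever $\nu\neq\omega$.
\end{enumerate}
\end{Proposition}

Arranging copies of a structure along a hypergraph without short cycles is a familiar
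device in Ramsey theory, see \cite{NR}. The difficulty here lies in the retractions,
since $K$ may have very few distance non-increasing self maps. We deal with it by
using new graphs of large girth at every branching of the dendrogram of $K$. These
graphs come from the classical argument of Erd\H os \cite{erdos}.

\begin{Lemma}\label{lem:girth}
Let $g\geq2$ and $\kappa=1/(g+1)$. There is a constant $c_g$ such that for every
$N\geq1$ there is a simple bipartite graph with exactly $N$ edges, at most
$c_gN^{1-\kappa}$ vertices, no isolated vertex, and no cycle of length at most $g$.
\end{Lemma}
\begin{proof}
Let $m=\max\{(2g)^g,\lceil(2N)^{1-\kappa}\rceil\}$. Keep each edge of the complete
bipartite graph on $m+m$ vertices independently with probability $m^{1/g-1}$. The
expected number of edges is $m^{1+1/g}$. For each $\ell\leq g$, the expected number of
cycles of length $\ell$ is at most $m^{\ell/g}\leq m$. So in some outcome, deleting one
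edge from each short cycle leaves at least $m^{1+1/g}-gm\geq\frac12m^{1+1/g}\geq N$
edges. Discard surplus edges, and then isolated vertices.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pack}]
Let $P_1,\ldots,P_k$ and $\delta_2,\ldots,\delta_k$ be the partitions and scales
attached to $K$ in Section \ref{sec:pers}. Put $g=2k^2$ and $\kappa=1/(g+1)$.

\smallskip\noindent{\em The points.}
For each block $\cA$ which occurs in some $P_t$, we define a finite set $V_\cA$ and a
surjection $v_\cA:\Omega\to V_\cA$. The sets $V_\cA$ are taken to be pairwise disjoint.
Let $V_K$ have one element. In passing from $P_{t-1}$ to $P_t$, a single block $\cB$
splits into $\cB'$ and $\cB''$. For each $w\in V_\cB$, identify the fibre
$v_\cB^{-1}(w)$ with the edge set of a graph $G_w$ given by Lemma \ref{lem:girth}. Let
$V_{\cB'}$ be the disjoint union of the left vertex sets of the $G_w$, and $V_{\cB''}$
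that of the right vertex sets. Let $v_{\cB'}(\omega)$ and $v_{\cB''}(\omega)$ be the two
ends of the edge $\omega$.

By concavity,
$$|V_{\cB'}|+|V_{\cB''}|\leq c_g\sum_{w\in V_\cB}|v_\cB^{-1}(w)|^{1-\kappa}
\leq c_g|V_\cB|^\kappa N^{1-\kappa}.$$
So a bound $|V_\cB|=O(N^{1-\eta})$ yields the bound $O(N^{1-\kappa\eta})$ for $\cB'$ and
$\cB''$. We start with $\eta=1$, and each block is reached after at most $k-1$
splittings. Hence, if we put $V_t=\bigsqcup_{\cA\in P_t}V_\cA$ and
$$X=V_k,\qquad i_\omega(a)=v_{\{a\}}(\omega),$$
then $|X|\leq C_kN^{1-\eta_k}$, with $C_k$ depending only on $k$.

Let $\pi:V_t\to V_{t-1}$ send the vertices of $G_w$ to $w$ and fix all other elements.
If $\cA\in P_t$ lies in the block $\widehat\cA$ of $P_{t-1}$, then
$\pi\circ v_\cA=v_{\widehat\cA}$. Let $J_t$ be the bipartite graph on $\Omega\sqcup V_t$
in which $\omega$ is joined to $v_\cA(\omega)$ for each $\cA\in P_t$. Together with the
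identity of $\Omega$, the map $\pi$ sends edges of $J_t$ to edges of $J_{t-1}$.

\smallskip\noindent{\bf Claim 1.} {\em $J_t$ has no cycle of length at most $2g$.}

\smallskip
The graph $J_1$ is a star. Assume the claim for $t-1$, and let
$\omega_1,v_1,\ldots,\omega_m,v_m$ be a cycle in $J_t$ with $2\leq m\leq g$. Indices are
read modulo $m$. If $\pi(v_{j-1})\neq\pi(v_j)$ for some $j$, then the cycle with
$\omega_j$ removed projects to a walk of length $2m-2$ in $J_{t-1}$ which avoids
$\omega_j$ and joins two distinct neighbours of $\omega_j$. This gives a cycle of length
at most $2m$ in $J_{t-1}$, which is impossible. So all $\pi(v_j)$ are equal to one
element $w$. The $v_j$ are distinct, so they are vertices of $G_w$, and the $\omega_j$ are
distinct edges of $G_w$ joining $v_{j-1}$ to $v_j$. Thus $G_w$ has a double edge or a
cycle of length $m\leq g$, which is also impossible. This proves Claim 1.

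\smallskip\noindent{\em The retractions.}
Fix $\nu\in\Omega$. Call two elements of $V_t$ adjacent if they have a common neighbour
$\omega\neq\nu$ in $J_t$, and let $\rho_t$ be the resulting graph distance on $V_t$,
which may be infinite. The map $\pi$ does not increase these distances. Moreover
\begin{equation}\label{eq:far}
\rho_t(v_\cA(\nu),v_{\cA'}(\nu))\geq g\qquad\mbox{for distinct }\cA,\cA'\in P_t.
\end{equation}
Indeed, a path of length $\ell$ between these elements gives a walk of length $2\ell$ in
$J_t$ which avoids $\nu$, and hence a cycle of length at most $2\ell+2$.

Choose any linear order on $K$, and put $R_t=k(k-t)$.

\smallskip\noindent{\bf Claim 2.} {\em For $t=1,\ldots,k$ there is a map $f_t:V_t\to K$
with the following properties.
\begin{enumerate}
\item[(i)] If $\cA\in P_t$ and $\rho_t(v,v_\cA(\nu))\leq R_t$, then $f_t(v)=\min\cA$.
\item[(ii)] For each $\omega\neq\nu$, the map $K\to K$ which has the constant value
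$f_t(v_\cA(\omega))$ on each block $\cA\in P_t$ is distance non-increasing and takes at
most two values.
\end{enumerate}}

For $t=1$ we take the constant map with value $\min K$. Suppose that $f_{t-1}$ is given,
and name the two halves of the block $\cB$ which splits so that $\min\cB\in\cB'$. By (M2)
there is a chain
$$\min\cB''=y_0,\ y_1,\ \ldots,\ y_k=\min\cB$$
in $K$ with steps at most $\delta_t$, repetitions being allowed. Put
$h(v)=\rho_t(v,v_{\cB''}(\nu))$, note that $R_{t-1}=R_t+k$, and define
$$f_t(v)=\begin{cases}
y_{\max\{0,\,h(v)-R_t\}}&\mbox{if }h(v)\leq R_{t-1},\\
f_{t-1}(\pi(v))&\mbox{if }h(v)\geq R_{t-1}.
\end{cases}$$
The two formulas agree when $h(v)=R_{t-1}$. In that case
$\rho_{t-1}(\pi(v),v_\cB(\nu))\leq R_{t-1}$, so property (i) of $f_{t-1}$ gives
$f_{t-1}(\pi(v))=\min\cB=y_k$.

We check (i). For $\cA=\cB''$ it holds by definition. Let $\cA\neq\cB''$ and
$\rho_t(v,v_\cA(\nu))\leq R_t$. By (\ref{eq:far}), $h(v)\geq g-R_t\geq R_{t-1}$. Also
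$\rho_{t-1}(\pi(v),v_{\widehat\cA}(\nu))\leq R_t\leq R_{t-1}$. Hence
$f_t(v)=f_{t-1}(\pi(v))=\min\widehat\cA=\min\cA$.

We check (ii). Since $\omega\neq\nu$, the elements $v_\cA(\omega)$, $\cA\in P_t$, are
pairwise adjacent. So the values of $h$ on them are either all infinite or differ by at
most $1$. If all these values are at least $R_{t-1}$, the map in (ii) is the same as at
stage $t-1$. Otherwise they are all at most $R_{t-1}$, and the map has its values in a set
$\{y_s,y_{s+1}\}$. This set has diameter at most $\delta_t$, and the map is constant on the
blocks of $P_t$. By (M1) it is distance non-increasing. This proves Claim 2.

\smallskip
Put $r_\nu=f_k$. For $t=k$, property (i) gives $r_\nu\circ i_\nu=\id_K$, and (ii) says that
for $\omega\neq\nu$ the map $r_\nu\circ i_\omega$ is distance non-increasing and has at most
two values. We do this for every $\nu$, and give $X$ the metric of Lemma \ref{lem:metric}.
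\end{proof}

\begin{Theorem}\label{thm:gap}
Let $F:\Mg\to\Vect$ be a functor with $F(Z(\delta))=0$ for all $\delta>0$. If $F(K)\neq0$
for some space $K$ with $k$ points, then $\gamma_F(n)>n^{1+\eta_k}$ for all sufficiently
large $n$. In particular, if $F$ is near-linear then $F=0$.
\end{Theorem}
\begin{proof}
As $\pt$ is a retract of $Z(1)$, the functor vanishes on all spaces with at most two points.
So $k\geq3$, and a morphism with at most two values induces the zero map. Take
$0\neq z\in F(K)$ and apply Proposition \ref{prop:pack}. The vector $(r_\nu)_*(i_\omega)_*z$
is $z$ if $\nu=\omega$ and is $0$ otherwise. Hence the $N$ vectors $(i_\omega)_*z\in F(X)$ are
linearly independent. For large $n$ we may take
$N=\lfloor(n/C_k)^{1/(1-\eta_k)}\rfloor$, and then $\gamma_F(n)\geq N$. It remains to note
that $1/(1-\eta_k)>1+\eta_k$.
\end{proof}

\begin{Corollary}\label{cor:compare}
Let $\alpha:F\to G$ be a natural transformation of functors to $\Vect$. If $F$ is near-linear
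and $\alpha$ is injective on every $Z(\delta)$, then $\alpha$ is injective on every space. If
$G$ is near-linear and $\alpha$ is surjective on every $Z(\delta)$, then $\alpha$ is surjective
on every space.
\end{Corollary}
\begin{proof}
Apply Theorem \ref{thm:gap} to the kernel and to the cokernel of $\alpha$.
\end{proof}

\subsection{Near-linear functors to sets and persistent sets}

We first describe a family of examples. Each consists of finitely many copies of the single
linkage dendrogram, which are pruned at the leaves, reparametrized, and then joined to each
other above fixed heights.

\begin{Definition}
A {\em profile} consists of a persistent set $(A,\mu_A)$ and, for each $a\in A$, a threshold
$D_a$ (Example \ref{ex:cut}) and a non-decreasing function $\varphi_a:[0,\infty)\to[0,\infty]$
which vanishes on $D_a$, such that
\begin{equation}\label{eq:profile}
\varphi_a\leq\max\{\mu_A(a,b),\varphi_b\}\qquad\mbox{for all }a,b\in A.
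\end{equation}
The {\em functor of the profile} sends $X$ to the set $\bigsqcup_{a\in A}X/D_a$, with merge
function
\begin{equation}\label{eq:merge}
\mu\big((a,[x]),(b,[y])\big)=\max\{\mu_A(a,b),\varphi_a(u_X(x,y))\}.
\end{equation}
\end{Definition}

By (\ref{eq:profile}), the right side of (\ref{eq:merge}) is unchanged when $\varphi_a$ is
replaced by $\varphi_b$. It is therefore a symmetric function on $A\times X$. It satisfies the
strong triangle inequality because $\mu_A$ does and
$$\varphi_a(u_X(x,z))\leq\max\{\varphi_a(u_X(x,y)),\,\mu_A(a,b),\,\varphi_b(u_X(y,z))\}.$$
It vanishes when $a=b$ and $u_X(x,y)\in D_a$, so it descends to the quotient. Morphisms do not
increase $u_X$, so we do obtain a functor to $\Pc$. Its size is at most $|A|\,|X|$.

\begin{Theorem}\label{thm:sets}
Every near-linear functor $\Psi:\Mg\to\Pc$ is naturally isomorphic to the functor of a profile,
and the profile is unique up to renaming the elements of $A$. Every near-linear functor
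$\Mg\to\Sets$ is naturally isomorphic to a finite disjoint union of functors $X\mapsto X/D$.
\end{Theorem}

\begin{proof}
Write $\Psi(X)=(F(X),\mu)$ and $\Psi(\pt)=(A,\mu_A)$. Consider the natural map
$$A\times X\to F(X),\qquad(a,x)\mapsto x_*a.$$
By Lemma \ref{lem:anti}(2) it is surjective for $X=Z(\delta)$. Corollary \ref{cor:compare},
applied to $\QQ[A\times X]\to\QQ[F(X)]$, shows that it is surjective for every $X$.

The morphism $X\to\pt$ sends $x_*a$ to $a$, so $x_*a=y_*b$ implies $a=b$. Fix $a$. The function
of $(x,y)$ which is $0$ if $x_*a=y_*a$ and $1$ otherwise satisfies the hypotheses of Lemma
\ref{lem:two}. So there is a threshold $D_a$ such that $x_*a=y_*a$ if and only if
$u_X(x,y)\in D_a$. This gives a natural bijection $\bigsqcup_aX/D_a\to F(X)$.

The same lemma gives $\mu(x_*a,y_*a)=\varphi_a(u_X(x,y))$ for a non-decreasing function
$\varphi_a$, which vanishes on $D_a$. The morphisms $y:\pt\to X$ and $X\to\pt$ show that
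$$\mu(y_*a,y_*b)\leq\mu_A(a,b)\leq\mu(x_*a,y_*b).$$
Using the strong triangle inequality for $x_*a$, $y_*a$ and $y_*b$ twice, we get
$$\mu(x_*a,y_*b)\leq\max\{\varphi_a(u_X(x,y)),\mu_A(a,b)\}\qquad\mbox{and}\qquad
\varphi_a(u_X(x,y))\leq\mu(x_*a,y_*b).$$
This proves (\ref{eq:merge}), and (\ref{eq:profile}) follows from the symmetry of $\mu$. When
this construction is applied to the functor of a profile it returns that profile, which gives
uniqueness. For the last assertion, equip every set with the zero merge function.
\end{proof}

\subsubsection{Comments on Kleinberg's conditions}
Kleinberg's first requirement is that rescaling the metric should not change the clustering.
For a set valued functor $F$, a very weak form of it is that $|F(Z(\delta))|$ be independent of
$\delta$. If $F$ is near-linear, then
$|F(Z(\delta))|=|A|+\#\{a\,|\,\delta\notin D_a\}$, so this forces each $D_a$ to be $\{0\}$ or
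$[0,\infty)$. Thus $F(X)$ is a disjoint union of copies of $X$ and of single points, and it
ignores the metric. For functors which output a partition of the input, the corresponding
statement is in \cite{CM13}. We see that this form of impossibility cannot be avoided by choosing
another near-linear set valued output.

\subsection{Near-linear functors to vector spaces}

For $0<\delta<\infty$ let $B_\delta(X)\subseteq\FF[X]$ be spanned by the vectors $y-x$ with
$d_X(x,y)\leq\delta$, and let $B_\infty(X)=\FF[X]$. These subspaces increase with $\delta$ and are
functorial in $X$. For a non-empty interval $I\subseteq(0,\infty]$, write $\delta<I$ if $\delta$
is smaller than every element of $I$, and put
$$H_I(X)=\sum_{\delta\in I}B_\delta(X)\Big/\sum_{0<\delta<I}B_\delta(X).$$
For example, $H_{(r,\infty]}(X)$ has the classes of $\sim_r$ as a basis, so it is the zeroth
homology of the Vietoris--Rips complex at scale $r$. For $r<s<\infty$, the space $H_{(r,s]}(X)$ is
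the kernel of the map from scale $r$ to scale $s$. By Section \ref{sec:pers} we have
$\dim B_\delta(X)=\#\{t\,|\,\delta_t(X)\leq\delta\}$ for finite $\delta$. Setting
$\delta_1(X)=\infty$, we obtain
\begin{equation}\label{eq:dimH}
\dim H_I(X)=\#\{t\in\{1,\ldots,|X|\}\,:\,\delta_t(X)\in I\}.
\end{equation}

We use the following theorem of Crawley-Boevey \cite{CB}: a functor from the ordered set
$\mathbb R$ to finite dimensional vector spaces is a direct sum of interval modules. (The module
of an interval is $\FF$ on the interval, with identity maps, and $0$ elsewhere.) The multiset of
intervals is unique, by the Krull--Remak--Schmidt--Azumaya theorem.

\begin{Theorem}\label{thm:vect}
A functor $F:\Mg\to\Vect$ is near-linear if and only if $F\cong\bigoplus_jH_{I_j}$ for a family
of intervals $I_j\subseteq(0,\infty]$ with $\sup_\delta\#\{j\,|\,\delta\in I_j\}<\infty$. The
multiset of intervals is determined by $F$.
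\end{Theorem}

\begin{proof}
By (\ref{eq:dimH}), such a direct sum has dimension $O(|X|)$. Conversely, let $F$ be near-linear.

\smallskip\noindent{\em Step 1.} We have $\gamma_{F\circ U}\leq\gamma_F$ and $UZ(\delta)=Z(\delta)$.
By Corollary \ref{cor:compare}, the map $F(X)\to F(UX)$ is an isomorphism for all $X$.

\smallskip\noindent{\em Step 2.} Fix $\delta<\infty$ and $w\in W_\delta$. For $d_X(x,y)\leq\delta$
write $[x,y]=\langle x,y\rangle_*w\in F(X)$. Then $[x,x]=0$, and $[y,x]=-[x,y]$ by Lemma
\ref{lem:anti}(1). The vectors $[x,y]+[y,z]-[x,z]$, for $x,y,z$ at mutual distances at most
$\delta$, span a subfunctor of $F$. They are zero when two of $x,y,z$ coincide, so this subfunctor
vanishes on two point spaces. By Theorem \ref{thm:gap} it is zero.

We claim that there is a linear map
$$\beta^w_\delta:B_\delta(X)\to F(X)\qquad\mbox{with}\qquad
\beta^w_\delta(y-x)=[x,y]\ \mbox{ whenever }d_X(x,y)\leq\delta.$$
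If $X$ is ultrametric, the classes of $\sim_\delta$ have diameter at most $\delta$. Choose a base
point in each class, and let $o(x)$ be the base point of the class of $x$. By the previous
paragraph, the linear map on $\FF[X]$ given by $x\mapsto[o(x),x]$ restricts to the required map.
For general $X$, use the map for $UX$, the equality $B_\delta(X)=B_\delta(UX)$, and Step 1.

We also put $W_\infty=F(\pt)$, and for $w\in W_\infty$ we define $\beta^w_\infty:\FF[X]\to F(X)$ by
$x\mapsto x_*w$. The values on generators show that all the maps $\beta^w_\delta$ are natural in
$X$ and linear in $w$.

\smallskip\noindent{\em Step 3.} For $\delta<\delta'\leq\infty$ we define a linear map
$W_{\delta'}\to W_\delta$, written $w\mapsto w|_\delta$. If $\delta'$ is finite, it is induced by
the identity map $Z(\delta')\to Z(\delta)$. If $\delta'=\infty$, it is $w\mapsto q_*w-p_*w$. These
maps are compatible with composition, and evaluation on generators gives
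\begin{equation}\label{eq:compat}
\beta^w_{\delta'}=\beta_\delta^{w|_\delta}\qquad\mbox{on }B_\delta(X).
\end{equation}
Each $W_\delta$ has dimension at most $\gamma_F(2)$. We reindex by $1/\delta\in[0,\infty)$, extend
by zero to negative indices, and apply the theorem of Crawley-Boevey. This yields intervals
$I_j\subseteq(0,\infty]$ and vectors $w_{j,\delta}\in W_\delta$, $\delta\in I_j$, with the
following properties. For each $\delta$, the $w_{j,\delta}$ with $\delta\in I_j$ form a basis of
$W_\delta$. For $\delta<\delta'\in I_j$, the vector $w_{j,\delta'}|_\delta$ is $w_{j,\delta}$ if
$\delta\in I_j$, and is $0$ if $\delta<I_j$. In particular, no $\delta$ lies in more than
$\gamma_F(2)$ of the intervals.

By (\ref{eq:compat}), for fixed $j$ the maps $\beta_\delta^{w_{j,\delta}}$, $\delta\in I_j$, agree
on their nested domains, and they vanish on $B_\delta(X)$ for $\delta<I_j$. So they define a natural
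map $H_{I_j}\to F$. Summing over $j$, we get a natural transformation
$\beta:\bigoplus_jH_{I_j}\to F$ between near-linear functors.

\smallskip\noindent{\em Step 4.} The space $\bigoplus_jH_{I_j}(Z(\delta))$ has a basis which consists
of the class of $p$ in each summand with $\infty\in I_j$, and the class of $q-p$ in each summand with
$\delta\in I_j$. The map $\beta$ sends these to $p_*w_{j,\infty}$ and $w_{j,\delta}$ respectively.
Since $p$ is a section of $Z(\delta)\to\pt$, the map $p_*$ is injective and
$F(Z(\delta))=p_*W_\infty\oplus W_\delta$. So $\beta$ is an isomorphism on every $Z(\delta)$. By
Corollary \ref{cor:compare}, it is an isomorphism on every space.

Finally, the module $(W_\delta)_{\delta\in(0,\infty]}$ attached to $H_I$ is the module of the
interval $I$. The uniqueness of the $I_j$ therefore follows from the uniqueness of interval
decompositions.
\end{proof}

Combining the two classifications, we arrive at the following dichotomy.

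\begin{Corollary}\label{cor:dich}
Let $F$ be any functor from $\Mg$ to $\Sets$, $\Pc$ or $\Vect$. Exactly one of the following holds.
\begin{enumerate}
\item For some $\epsilon>0$, we have $\gamma_F(n)>n^{1+\epsilon}$ for all sufficiently large $n$.
\item The map $F(X)\to F(UX)$ is an isomorphism for every $X$, the number $\gamma_F(2)$ is finite, and
$$\gamma_F(n)=\gamma_F(1)+(n-1)\big(\gamma_F(2)-\gamma_F(1)\big)\qquad\mbox{for all }n\geq1.$$
\end{enumerate}
\end{Corollary}
\begin{proof}
The two cases exclude each other. If (1) fails, $F$ is near-linear. The first assertion of (2) then
follows from Theorem \ref{thm:sets}, since $u_{UX}=u_X$, and from Step 1 above. For the formula we may
assume, after linearizing the underlying sets, that $F$ has values in vector spaces. Theorem
\ref{thm:vect} and (\ref{eq:dimH}) give $\dim F(X)=\sum_{t=1}^{|X|}\dim W_{\delta_t(X)}$. Among spaces
with at most $n$ points, this is largest for $n$ points at equal distances $\delta$, with $\delta<\infty$
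chosen to maximize $\dim W_\delta$.
\end{proof}

\begin{Remark}
The corollary applies term by term to outputs which are diagrams of sets or of vector spaces, such as
simplicial sets, chain complexes and multiparameter persistence modules. If each term is a near-linear
functor of $X$, then the diagrams for $X$ and $UX$ are isomorphic. By duality it also applies to
contravariant functors with finite dimensional values, such as spaces of functions on the data which
are closed under pullback.
\end{Remark}

\section{Sharpness of the size conditions}\label{sec:sharp}

For vector spaces, long-lived loops show why the threshold cannot be raised.

\begin{Example}\label{ex:H1}
Let $\mathrm{VR}_r(X)$ be the simplicial complex of subsets of $X$ of diameter at most $r$. For an
integer $t\geq2$, let $F_t(X)$ be the image of $H_1(\mathrm{VR}_1(X);\FF)$ in
$H_1(\mathrm{VR}_t(X);\FF)$. This functor vanishes on ultrametric spaces, whose complexes are disjoint
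unions of simplices. It does not vanish on a cycle graph with more than $3t$ edges of unit length, where
the winding number is defined on $\mathrm{VR}_t$. To bound its size we use the spanner argument of
\cite{ADDJS}. In the $1$-skeleton of $\mathrm{VR}_1(X)$, choose a maximal spanning subgraph $\Gamma$ with
no cycle of length at most $2t$. Any other edge completes such a cycle, whose vertices span a simplex of
$\mathrm{VR}_t(X)$. So $F_t(X)$ is a quotient of $H_1(\Gamma;\FF)$. A graph on $n$ vertices with no cycle
of length at most $2t$ has $O(n^{1+1/t})$ edges \cite{ADDJS}, and hence $\gamma_{F_t}(n)=O(n^{1+1/t})$.
\end{Example}

This does not give a small set valued functor, since a vector space has many more elements than
dimensions. For sets we replace the cycle by a more rigid space. Let $M\geq6$, and let
$K=\{0,1,\ldots,M\}$, with the following distances between distinct points:
$$d_K(i,j)=\begin{cases}
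3&\mbox{if }\{i,j\}=\{0,1\},\\
4&\mbox{if }|i-j|=1\mbox{ and }\{i,j\}\neq\{0,1\},\\
5&\mbox{if }i\equiv j\pmod3,\\
6&\mbox{otherwise.}
\end{cases}$$
All these numbers lie in $[3,6]$, so $d_K$ is a metric. The points $0,1,2$ show that it is not an
ultrametric. Below, $|i-j|$ always denotes the difference of integers.

\begin{Lemma}\label{lem:rigid}
If $f:K\to K$ is a morphism other than the identity, then $|f(i)-f(j)|\leq5$ for all $i,j\in K$.
\end{Lemma}
\begin{proof}
The pairs of distinct points at distance at most $4$ are the consecutive ones. So the steps
$s_i=f(i+1)-f(i)$ lie in $\{-1,0,1\}$. A subset of $K$ of $d_K$-diameter at most $5$ either lies in one
residue class modulo $3$ or has the form $\{j,j+1\}$. Indeed, two incongruent points in it must be
consecutive, say $j$ and $j+1$. A third point would be incongruent to one of these, and so equal to
$j-1$ or $j+2$, but $d_K(j-1,j+1)=d_K(j,j+2)=6$.

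This applies to the image under $f$ of each residue class. Suppose that some class has image
$\{j,j+1\}$. Every point of $K$ is at most two steps away from that class, so $f(K)\subseteq[j-2,j+3]$,
and we are done. Otherwise $f(i+3)\equiv f(i)\pmod3$ for all $i\leq M-3$. Then the steps have period $3$,
and $s_0+s_1+s_2\in\{0,3,-3\}$. If the sum is $0$, then $f$ has period $3$ and its values differ by at
most $2$. If the sum is $3$, then $f$ is the identity. If it is $-3$, then $f(i)=M-i$, which increases
$d_K(0,1)$ and is not a morphism.
\end{proof}

For a morphism $i:K\to X$, let $\Sigma(i)$ be the set of morphisms $r:X\to K$ with $r\circ i=\id_K$.
Define
$$G_M(X)=\{\Sigma(i)\,|\,i:K\to X\},\qquad
\Psi_M(X)=\{(i(0),\Sigma(i))\,|\,i:K\to X\}\subseteq X\times G_M(X).$$
For a morphism $f:X\to Y$ we have $\Sigma(f\circ i)=\{r:Y\to K\,|\,r\circ f\in\Sigma(i)\}$, which depends
only on $f$ and $\Sigma(i)$. So $G_M$ and $\Psi_M$ are functors to $\Sets$. We make $\Psi_M$ a functor to
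$\Pc$ by letting $(x,\Sigma)$ and $(y,\Sigma')$ merge at scale $u_X(x,y)$ if $\Sigma=\Sigma'$, and at scale
$\max\{u_X(x,y),3\}$ otherwise.

Constant maps $i$ have $\Sigma(i)=\emptyset$, and $\Sigma(i)\neq\emptyset$ implies that $i$ is an isometric
embedding. Hence $G_M(X)=\{\emptyset\}$ and $\Psi_M(X)\cong\Rg(X)$ whenever $X$ is ultrametric or $|X|\leq M$.
On the other hand $\Sigma(\id_K)\neq\emptyset$, so
\begin{equation}\label{eq:differ}
|G_M(K)|>|G_M(UK)|\qquad\mbox{and}\qquad|\Psi_M(K)|>|\Psi_M(UK)|=|K|.
\end{equation}

\begin{Theorem}\label{thm:sharp2}
For every $c>0$ there is a functor $\Psi:\Mg\to\Pc$ which satisfies {\rm (II)} and {\rm (III)}, has
$\gamma_\Psi(n)\leq n+cn^2$ for all $n$, and is not isomorphic to $\Rg$.
\end{Theorem}
\begin{proof}
Take $\Psi=\Psi_M$ with $M\geq5+1/c$. We have just seen that (II) holds and that $\Psi_M\not\cong\Rg$.
Consider two distinct elements $(x,\Sigma)$ and $(y,\Sigma')$. If $x\neq y$, they merge at scale at least
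$\sep(X)$. If $\Sigma\neq\Sigma'$, they merge at scale at least $3$, and $3\geq\sep(X)$ because $X$ then
contains a copy of $K$. So (III) holds.

Let $|X|=n$. There are $n$ elements with $\Sigma=\emptyset$. For each of the others choose a morphism $i$
which represents it, and assign to it the $M-5$ distinct pairs $(i(0),i(l))\in X\times X$, $6\leq l\leq M$.
Suppose that two chosen morphisms $i$ and $j$ share a pair, so that $i(0)=j(0)$ and $i(l)=j(l')$ with
$l,l'\geq6$. If $r\in\Sigma(i)$, then $r\circ j$ takes the values $0$ and $l$, so $r\in\Sigma(j)$ by Lemma
\ref{lem:rigid}. By symmetry $\Sigma(i)=\Sigma(j)$, and $i$ and $j$ represent the same element. Therefore
$|\Psi_M(X)|\leq n+n^2/(M-5)$.
\end{proof}

To bound the size of $G_M$ we count combinatorial lines. Let $[k]=\{1,\ldots,k\}$ and let $R$ be a finite
set. For a word $\ell\in([k]\cup\{*\})^R$ and $s\in[k]$, let $\ell(s)\in[k]^R$ be obtained by replacing each
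$*$ by $s$. The next lemma is proved by the standard induction on coordinates, compare \cite{KT}.

\begin{Lemma}\label{lem:lines}
Let $k\geq2$, $c=\log(k+1)/\log k$ and $Y\subseteq[k]^R$. There are at most $|Y|^c$ words $\ell$ with
$\ell(1),\ldots,\ell(k)\in Y$.
\end{Lemma}
\begin{proof}
This is clear for $R=\emptyset$. Otherwise fix a coordinate, and let $Y_1,\ldots,Y_k$ be the slices of $Y$ in
that coordinate. Put $n_s=|Y_s|$ and $m=\min_sn_s$. By induction, at most $n_s^c$ of the words have the letter
$s$ in this coordinate, and at most $|\bigcap_sY_s|^c\leq m^c$ have $*$ there. Since $c\geq1$, the expression
$(\sum_sn_s)^c-\sum_sn_s^c$ is non-decreasing in each $n_s$. It is therefore at least $(k^c-k)m^c=m^c$.
\end{proof}

\begin{Theorem}\label{thm:sharp1}
For every $\epsilon>0$, and for each of the categories $\Sets$, $\Pc$ and $\Vect$, there is a functor $F$ from
$\Mg$ to that category such that $\gamma_F(n)\leq1+n^{1+\epsilon}$ for all $n$, and such that $F(K)$ and $F(UK)$
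have different sizes for some $K$.
\end{Theorem}

\begin{proof}
Choose integers $k\geq2$ and $L\geq1$ with $c+1/L\leq1+\epsilon$, where $c=\log(k+1)/\log k$. Put
$a_s=(20L+6)s$ for $s\in[k]$, and $M=a_k$. We take for $F$ the functor $G_M$, the same functor with the zero
merge function, or $\FF[G_M]$. In view of (\ref{eq:differ}), only the size bound needs proof.

Let $|X|=n$. Choose one morphism $i:K\to X$ for each non-empty element of $G_M(X)$, and let $E$ be the set of
these morphisms. We must show that $|E|\leq n^{c+1/L}$. The {\em support} of $i\in E$ is the set
$\{i(a_1),\ldots,i(a_k)\}$. Call $E'\subseteq E$ {\em tight} if any two of its members are the ends of a sequence
$i_0,\ldots,i_m$ in $E'$, with $m\leq2L$, in which consecutive supports meet.

\smallskip\noindent{\bf Claim.} {\em If $E'$ is tight and $Y$ is the union of its supports, then $|E'|\leq|Y|^c$.}

\smallskip
Let $R=\bigcup_{i\in E'}\Sigma(i)$, and let $r\in R$ and $y\in Y$. Take a sequence as above with $r\in\Sigma(i_0)$
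and with $y$ in the support of $i_m$. Let $i_h$ be its last member with $r\in\Sigma(i_h)$. Then $r$ maps the
support of $i_h$ onto $\{a_1,\ldots,a_k\}$. By Lemma \ref{lem:rigid}, the values of $r$ on each later support
differ by at most $5$. Hence $|r(y)-a_s|\leq10L$ for some $s\in[k]$. This $s$ is unique, and we denote it by
$\lambda(y)_r$. We have defined a map $\lambda:Y\to[k]^R$.

Let $i\in E'$ and $r\in R$. If $r\in\Sigma(i)$, then $\lambda(i(a_s))_r=s$ for all $s$. If $r\notin\Sigma(i)$, the
numbers $r(i(a_s))$ differ by at most $5$. Since distinct $a_s$ differ by more than $20L+5$, the label
$\lambda(i(a_s))_r$ is then independent of $s$. So there is a word $\ell_i$, with $*$ exactly in the coordinates
$\Sigma(i)$, such that $\ell_i(s)=\lambda(i(a_s))$ for all $s$. The sets $\Sigma(i)$ are distinct, and so are the
words. Lemma \ref{lem:lines} gives $|E'|\leq|\lambda(Y)|^c\leq|Y|^c$, which proves the claim.

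\smallskip
We now divide $E$ into tight families by the ball growing method of Awerbuch \cite{awerbuch}. Let
$E_1\neq\emptyset$ be the set of members of $E$ which have not yet been removed, and choose a point $x$ in one of
their supports. Put $Y_0=\{x\}$, and let $Y_{j+1}$ be the union of those supports of members of $E_1$ which meet
$Y_j$. The sets $Y_j$ increase and $|Y_L|\leq n$, so there is a $j<L$ with $|Y_{j+1}|\leq n^{1/L}|Y_j|$. Let $E'$
consist of the members of $E_1$ whose support meets $Y_j$. Each of them is linked within $E'$, in at most $j$ steps,
to a member whose support contains $x$. Since $2j+1\leq2L$, the family $E'$ is tight. By the claim,
$$|E'|\leq|Y_{j+1}|^c\leq n^{c-1}|Y_{j+1}|\leq n^{c-1+1/L}|Y_j|.$$
Remove $E'$ and repeat until nothing is left. The remaining supports avoid $Y_j$, so the sets $Y_j$ selected in
different rounds are disjoint subsets of $X$. Summing over the rounds gives $|E|\leq n^{c+1/L}$.
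\end{proof}

\section{Discussion}\label{sec:disc}

The theorem of Carlsson and M\'emoli leaves open the possibility that single linkage is forced by the choice of
dendrograms on the data as the output format. Our results show that the format plays a small role. Among sets,
persistent sets and vector spaces, every output which is functorial on $\Mg$ and of near-linear size is already
determined by the single linkage dendrogram. Any further information costs a factor $n^\epsilon$ in size, although
$\epsilon$ can be made as small as one likes by looking for sufficiently large features.

We do not know the best exponent in Theorem \ref{thm:gap} as a function of $k$. Example \ref{ex:H1} shows that
$\eta_k$ cannot be replaced by anything larger than $O(1/k)$, and the value we prove is much smaller than this.

Our proofs use morphisms which are not injective, and this is necessary. On the category of injective distance
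non-increasing maps there are many density sensitive functors which satisfy (I), see \cite{CM08,CM13}. We also use
the freedom to build arbitrary finite metric spaces. It would be interesting to know whether the gap persists for
functors which are defined only on finite subsets of Hilbert space.

\end{document}
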